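\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\xo}{\mathbf{x}^{(0)}}
\newcommand{\xs}{\mathbf{x}^{\star}}

\title{The Inner Loop of the Lawson-Hanson Algorithm:\\ Block Deletion and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Lawson-Hanson algorithm for NonNegative Least Squares (NNLS) can insert columns in blocks, but its inner loop may still need about $n$ consecutive solves on $n$ linearly independent columns. We ask how many block steps are needed by any procedure that does the job of this loop, namely returning a feasible least squares solution on some subset of the columns with a smaller residual. If the singular values are known to lie in an interval of ratio $\kappa$, then $O(\min\{\kappa,\sqrt n\}\log n\log(n\kappa))$ steps suffice in exact arithmetic, for every right-hand side. Without a bound on $\kappa$, we prove that $\Omega(n^{1/4}/\sqrt{\log n})$ steps are necessary, even if a step may evaluate polynomially many rational functions of polynomial degree. For $\kappa\le\sqrt n$, no algorithm of polylogarithmic Boolean depth exists unless every problem in P can be solved in polylogarithmic space.
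\end{abstract}

\medskip

AMS: 65F20, 65Y05, 68Q17, 90C20

\section{Introduction}

NonNegative Least Squares (NNLS) is the problem of approximating a vector by a nonnegative combination of the columns of a matrix. It is a basic tool in sparse recovery, matrix factorization and numerical quadrature. The standard exact solver is the algorithm of Lawson and Hanson \cite{LH}. Its outer loop inserts a column into the passive set, and its inner loop deletes columns until the least squares solution on the passive set is positive again.

Dense linear algebra runs best when it is organized in few large operations, so it is natural to move many columns at once. Block principal pivoting \cite{PJV} does so by giving up feasibility. Dessole, Dell'Orto and Marcuzzi \cite{DDM} retain feasibility and descent in their Lawson-Hanson algorithm with Deviation Maximization (LHDM), which inserts a block of columns chosen by the rule of \cite{DM}. The inner loop of LHDM is still the classical one. For matrices of the form $(A\ -A)$, however, they show that it can be replaced by a change of signs. This raises the question of whether the inner loop can be replaced by a few block operations in general.

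The known complexity results count outer iterations. De Loera, Haddock and Rademacher \cite{DHR} gave an exponential example for a variant of Wolfe's closely related method, and Disser and Mosis \cite{DiM} recently gave one for the Lawson-Hanson algorithm. Fujishige, Kitahara and V\'egh \cite{FKV} bound the number of iterations of a family of block insertion methods in terms of a circuit imbalance measure, with a sequential inner loop. Linear programming is P-complete \cite{DLR,GHR}, but this says nothing about a single iteration: from a nondegenerate, nonoptimal vertex of a polytope, a few linear solves and a ratio test give a better vertex. We are not aware of earlier lower bounds that apply to every replacement of the inner loop.

In this work we regard the inner loop as a problem. Given $n$ linearly independent columns and a feasible point that is not optimal, we must return any better feasible point that solves the least squares problem on its own support. This is exactly what the usual proof of finite convergence requires. We prove three results.

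First, if the singular values are known to lie in an interval of ratio $\kappa$, the problem can be solved in $O(\min\{\kappa,\sqrt n\}\log n\log(n\kappa))$ block steps of exact arithmetic (Theorem \ref{thm:upper}). Techniques that identify the optimal active set \cite{FFK,Ye} need an accuracy that depends on the smallest nonzero entries of the solution. Our bound is independent of the right-hand side.

Second, when the conditioning is unrestricted, $\Omega(n^{1/4}/\sqrt{\log n})$ block steps are necessary. Methods that only compute quantities of polynomial degree in the data need $\Omega(\sqrt n/\log n)$ steps (Theorem \ref{thm:algebraic}). These bounds use no unproved hypothesis.

Third, extreme conditioning is not the only obstacle. Any Boolean circuit can be encoded in an instance of quasi-polynomial size with $\kappa\le\sqrt n$, in such a way that every valid output reveals the value of the circuit (Theorem \ref{thm:boolean}). Hence polylogarithmic depth is impossible unless P is contained in polylogarithmic space. In both lower bounds, only one column has just been inserted.

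Section \ref{sec:problem} defines the problem and the cost model. Section \ref{sec:upper} presents the block inner loop and its finite convergence. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusions} lists what remains open.

\section{The inner loop of active set algorithms}\label{sec:problem}

Let $A\in\R^{m\times n}$, with $n\ge2$, and $\bb\in\R^m$. We consider the problem
\begin{equation}\label{eq:nnls}
\min_{\bx}\ \phi(\bx):=\|A\bx-\bb\|^2,\qquad\text{s.t. }\bx\ge0,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The dual vector at $\bx$ is $\bw(\bx)=A^T(\bb-A\bx)$, so that
\begin{equation}\label{eq:taylor}
\phi(\by)=\phi(\bx)-2\,\bw(\bx)^T(\by-\bx)+\|A(\by-\bx)\|^2 .
\end{equation}
We borrow the following term from \cite{FKV}.

\begin{definition}
A point $\bx\ge0$ is \textbf{stable} if $x_i\,w_i(\bx)=0$ for all $i$, that is, if it solves the unconstrained least squares problem on its support.
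\end{definition}

By the Karush-Kuhn-Tucker conditions, $\bx$ is optimal if and only if it is stable and $\bw(\bx)\le0$.

\subsection{The inner loop problem}

An outer iteration of the Lawson-Hanson algorithm or of LHDM starts at a stable point and inserts columns with positive dual entries. The columns are chosen so that the passive matrix keeps full column rank. The inner loop works on this matrix only. It moves towards the least squares solution until an entry vanishes, deletes the corresponding column, and repeats. It ends at a stable point with a smaller residual, so no support can recur.

From now on $A$ has \emph{full column rank}, and it may be thought of as the passive matrix after an insertion. We write $\xs$ for the unique solution of \eqref{eq:nnls}.

\begin{definition}
In the \textbf{inner loop problem} we are given $A$, $\bb$ and a point $\xo\ge0$ different from $\xs$. A solution is any stable point $\bx$ with $\phi(\bx)<\phi(\xo)$.
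\end{definition}

A solution need not be optimal, nor be the point that the classical loop would return.

\subsection{Block steps}

Fix a sufficiently large constant $c$.

\begin{definition}
A \textbf{block step} evaluates at most $n^c$ rational functions of the data and of previously computed numbers, and finds the signs of the results. The functions have degree at most $n^c$ and arbitrary real coefficients. Their choice may depend in any way on the signs found earlier.
\end{definition}

A matrix product, a nonsingular linear solve, a least squares solve on a subset of the columns and a ratio test each take $O(1)$ block steps. So do polynomially many such operations performed side by side. The classical inner loop takes $O(n)$ block steps. The definition is generous in order to strengthen the lower bound. Our algorithm uses only products, linear solves, and entrywise operations and comparisons.

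\section{A block version of the inner loop}\label{sec:upper}

In this section we assume that bounds on the singular values of $A$ are known. After scaling $A$ and $\bb$, the singular values lie in $[1,\kappa]$.

For $S\subseteq\{1,\dots,n\}$, let $\bx^S$ be the minimizer of $\phi$ among the feasible points supported in $S$. It is stable and $w_i(\bx^S)\le0$ for $i\in S$. Hence \eqref{eq:taylor} gives
\begin{equation}\label{eq:growth}
\phi(\by)-\phi(\bx^S)\ge\|\by-\bx^S\|^2\qquad\text{for all }\by\ge0\text{ supported in }S.
\end{equation}

\subsection{Deletion and refinement}

\begin{lemma}\label{lem:delete}
For $D\subseteq S$ we have
\[
\|\bx^{S\setminus D}-\bx^S\|^2\le\phi(\bx^{S\setminus D})-\phi(\bx^S)\le\kappa^2\|\bx^S_D\|^2 .
\]
\end{lemma}
\begin{proof}
The first inequality is \eqref{eq:growth}. For the second, let $\by$ be $\bx^S$ with the entries in $D$ set to zero, so that $\phi(\bx^{S\setminus D})\le\phi(\by)$. The linear term in \eqref{eq:taylor} vanishes because $\bx^S$ is stable.
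\end{proof}

The next lemma applies two standard methods, after a preparation that removes the dependence on $\bb$.

\begin{lemma}\label{lem:refine}
Suppose we are given $S$, numbers $\rho>0$ and $0<\eta\le1/2$, and a vector $\bv$ supported in $S$ with $\|\bv-\bx^S\|\le\rho$. Then a vector supported in $S$ within distance $\eta\rho$ of $\bx^S$ can be computed in $O(\min\{\kappa,\sqrt n\}\log(n\kappa/\eta))$ block steps.
\end{lemma}
\begin{proof}
Replace $\bv$ by its positive part, which does not increase the distance. We have $\|\bw(\bv)-\bw(\bx^S)\|\le\kappa^2\rho$. If $w_i(\bv)<-\kappa^2\rho$, then $w_i(\bx^S)<0$, so $x^S_i=0$ and we fix this variable at zero. On the remaining indices $S'\subseteq S$ we have $|w_i(\bx^S)|\le2\kappa^2\rho$. If $S'$ is empty we are done. Otherwise $\bx^S$ minimizes $\phi$ over the box
\[
\mathcal B=\prod_{i\in S'}\big[\max\{0,v_i-\rho\},\ v_i+\rho\big],
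\]
whose diameter is at most $2\rho\sqrt n$. On $\mathcal B$, the gradient of $\phi$ in the variables $S'$ has norm at most $8\sqrt n\kappa^2\rho$.

In particular, $\phi$ varies by at most $16n\kappa^2\rho^2$ on $\mathcal B$. Its Hessian has condition number at most $\kappa^2$. The accelerated projected gradient method \cite[Section 2.2]{Nes} therefore brings the error in $\phi$ below $\eta^2\rho^2$ in $O(\kappa\log(n\kappa/\eta))$ iterations, and \eqref{eq:growth} applies.

For the other bound, let $B$ be the logarithmic barrier of $\mathcal B$. Let $\lambda$ be the Newton decrement of the self-concordant function $t\phi+B$ at the current point. At the center of $\mathcal B$, with $t=1/(72n\kappa^2\rho^2)$, we have $\lambda\le1/9$. Multiplying $t$ by $1+\gamma$, where $\gamma=1/(12\sqrt n)$, raises the decrement to at most $(1+\gamma)/9+\gamma\sqrt{2n}\le1/4$. A Newton step replaces $\lambda$ by at most $\lambda^2/(1-\lambda)^2$, and so restores $\lambda\le1/9$. The minimizer $\by(t)$ of $t\phi+B$ is then within $\lambda/(1-\lambda)\le1/8$ of the current point in the local Hessian norm. For these two facts see \cite[Section 4.1]{Nes}.

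The Hessian is at least $2tI$, so the Euclidean distance to $\by(t)$ is at most $1/(8\sqrt{2t})$. Moreover, $\|\by(t)-\bx^S\|^2\le\phi(\by(t))-\phi(\bx^S)\le2n/t$ by the usual duality gap estimate. We can stop when $t\ge4n/(\eta\rho)^2$, after $O(\sqrt n\log(n\kappa/\eta))$ Newton steps.
\end{proof}

\subsection{The algorithm}

No fixed accuracy can tell whether a tiny entry of $\xs$ is zero. We may delete all entries below a threshold, but this perturbs those just above it, which may become tiny in turn. Algorithm \ref{alg:block} chooses the threshold so that at most half of the undecided entries are exposed to this effect. It then treats those entries at a finer scale. The grouping of variables by order of magnitude is reminiscent of \cite{VY}, but no gap between the groups is required here.

\begin{algorithm}[ht]
\footnotesize
\caption{BlockInnerLoop$(A,\bb,\xo,\kappa,\varepsilon)$}
\label{alg:block}
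\begin{algorithmic}[1]
\State $r=\|\xo-\max\{0,\ \xo+\bw(\xo)/\kappa^2\}\|_1$, \ $\Lambda=5n\kappa$
\State $S=I=\{1,\dots,n\}$, \ $\bv=\xo$, \ $\rho=\kappa^2r$, \ $\delta=\varepsilon r$
\While{$I\ne\emptyset$} \Comment{$I$ holds the undecided indices}
\State by Lemma \ref{lem:refine}, improve the bound on $\|\bv-\bx^S\|$ from $\rho$ to $\delta/\Lambda^3$
\State choose $\alpha\in\{\delta/\Lambda^2,\ \delta/\Lambda^3\}$ such that $I'=\{i\in I:\ \alpha<v_i\le\Lambda\alpha\}$ has $|I'|\le|I|/2$ \label{step:window}
\State $D=\{i\in I:\ v_i\le\alpha\}$
\State $S=S\setminus D$, \ $\bv_D=0$, \ $I=I'$, \ $\delta=\alpha$, \ $\rho=\Lambda\alpha$ \Comment{block deletion}
\EndWhile
\State \Return the least squares solution $\bx$ on the columns in $S$, extended by zeros
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let the $n$ singular values of $A$ lie in $[1,\kappa]$, let $\xo\ge0$ be different from $\xs$, and let $0<\varepsilon\le1/2$. In exact arithmetic, Algorithm \ref{alg:block} returns a stable point $\bx$ with
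\begin{equation}\label{eq:gain}
\|\bx-\xs\|^2\le\phi(\bx)-\phi(\xs)\le\varepsilon^2\|\xo-\xs\|^2\le\varepsilon^2\big(\phi(\xo)-\phi(\xs)\big).
\end{equation}
In particular, it solves the inner loop problem. The number of block steps is
\[
O\Big(\min\{\kappa,\sqrt n\}\big(\log n\,\log(n\kappa)+\log(1/\varepsilon)\big)\Big).
\]
\end{theorem}
\begin{proof}
The map $\by\mapsto\max\{0,\by+\bw(\by)/\kappa^2\}$ fixes $\xs$ and is a contraction with factor $1-\kappa^{-2}$. Therefore
\begin{equation}\label{eq:r}
\|\xo-\xs\|\le\kappa^2r,\qquad r\le2\sqrt n\,\|\xo-\xs\|.
\end{equation}
Thus $\|\bv-\bx^S\|\le\rho$ holds initially.

Consider one pass through the loop. After the refinement we have $\|\bv-\bx^S\|\le\alpha$, so $0\le x_i^S\le2\alpha$ for $i\in D$. By Lemma \ref{lem:delete},
\begin{equation}\label{eq:move}
\|\bx^{S\setminus D}-\bx^S\|^2\le\phi(\bx^{S\setminus D})-\phi(\bx^S)\le4n\kappa^2\alpha^2 .
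\end{equation}
The new $\bv$ is thus within $\alpha+2\sqrt n\kappa\alpha\le\Lambda\alpha$ of the new $\bx^S$, so the new value of $\rho$ is valid. The two intervals in step \ref{step:window} are disjoint, so a suitable $\alpha$ exists, and there are at most $1+\log_2n$ passes. The first calls Lemma \ref{lem:refine} with $\eta=\varepsilon/(\kappa^2\Lambda^3)$ and the others with $\eta=\Lambda^{-4}$. This gives the number of steps.

Let $i$ belong to the final set $S$. In some pass it left $I$ with $v_i>\Lambda\alpha$, and then $x^S_i>(\Lambda-1)\alpha\ge4n\kappa\alpha$. The threshold $\alpha$ shrinks by a factor of at least $\Lambda^2$ from one pass to the next. By \eqref{eq:move}, that pass and all later ones move $\bx^S$ by at most $3\sqrt n\kappa\alpha$ in total. Hence the final $\bx^S$ is positive on all of $S$. It is therefore the least squares solution on $S$, and the output $\bx=\bx^S$ is stable.

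Finally, the first threshold is at most $\varepsilon r/\Lambda^2$. Summing \eqref{eq:move} over the passes and using \eqref{eq:r}, we get
\[
\phi(\bx)-\phi(\xs)\le\frac{8n\kappa^2\varepsilon^2r^2}{\Lambda^4}\le\varepsilon^2\|\xo-\xs\|^2 .
\]
The other two inequalities in \eqref{eq:gain} follow from \eqref{eq:growth}.
\end{proof}

\subsection{Finite convergence}

When the whole matrix of an NNLS problem has full column rank, all columns can be inserted at every outer iteration. A proximity argument in the style of \cite{Tar,FKV} then gives a linear bound on the number of outer iterations.

\begin{corollary}
Let $A$ be as in Theorem \ref{thm:upper}. Start from $\bx=0$ and apply Algorithm \ref{alg:block} with $\varepsilon=1/(2n\kappa)$ until $\bw(\bx)\le0$. Then $\xs$ is reached after at most $\|\xs\|_0$ calls.
\end{corollary}
\begin{proof}
Let $\bx\ne\xs$ be an iterate and $Z$ its set of zero entries. Put $\bw=\bw(\bx)$ and $\bw^\star=\bw(\xs)\le0$. Since both points are stable,
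\[
\|A(\bx-\xs)\|^2=\bw^T\xs+(\bw^\star)^T\bx\le(\bw-\bw^\star)_Z^T\,\xs_Z\le\kappa\|A(\bx-\xs)\|\,\|\xs_Z\| .
\]
So some $i\in Z$ satisfies $x_i^\star\ge\|\bx-\xs\|/(\kappa\sqrt n)$. By \eqref{eq:gain}, all later iterates are at distance less than $x_i^\star$ from $\xs$, so their $i$-th entry is positive. Each nonoptimal iterate thus accounts for a different index in the support of $\xs$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

To prove a lower bound, it is not enough to make the path of the classical loop long or the optimum hard to find. We must control every stable point that is better than $\xo$.

\subsection{From least distance problems to inner loops}

We build our instances from the problem of projecting a point $\bh$ on a polyhedron that has the origin in its interior. Lawson and Hanson \cite[Chapter 23]{LH} reduce this problem to NNLS through the multipliers. We use the slacks instead.

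\begin{lemma}\label{lem:ldp}
Let $\bu_1,\dots,\bu_{n-1},\bh\in\R^m$ be linearly independent and let $\beta_1,\dots,\beta_{n-1}>0$. Put
\[
U=(\bu_1\ \cdots\ \bu_{n-1}\ -\bh),\qquad A=U(U^TU)^{-1},
\]
\[
\xo=(\beta_1,\dots,\beta_{n-1},0)^T,\qquad \bb=A\xo-\bh .
\]
Then $A$ and $U$ have the same condition number, and $\xo$ is stable with $\bw(\xo)=\be_n$. If $\bx$ solves the inner loop problem, then $\bz=A(\xo-\bx)$ satisfies
\begin{align}
&x_i=\beta_i-\bu_i^T\bz\ge0\quad(i<n),\qquad x_n=\bh^T\bz,\label{eq:feas}\\
&\|\bz-\bh\|<\|\bh\|,\quad\text{that is,}\quad\|\bz\|^2<2x_n,\label{eq:better}\\
&\bh-\bz\in\operatorname{span}\{\bu_i:\ i<n,\ \bu_i^T\bz=\beta_i\}.\label{eq:span}
\end{align}
\end{lemma}
\begin{proof}
The singular values of $A$ are the reciprocals of those of $U$. The identity $U^TA=I$ gives \eqref{eq:feas} and $\bw(\xo)=-A^T\bh=\be_n$. Since $A\bx-\bb=\bh-\bz$, we get \eqref{eq:better}, and in particular $x_n>0$. The vector $\bh-\bz$ lies in the range of $U$, so it equals $UA^T(\bh-\bz)=-U\bw(\bx)$. By stability, $w_i(\bx)=0$ whenever $x_i>0$. This gives \eqref{eq:span}.
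\end{proof}

Thus $\xo$ is a state of the Lawson-Hanson algorithm in which column $n$ is the only candidate for insertion. We call $\bu_i$ \emph{tight} if $\bu_i^T\bz=\beta_i$.

\subsection{Unrestricted conditioning}

\begin{theorem}\label{thm:algebraic}
For every $T\ge1$ and $n=2T^2+2T+1$ there is a finite family of instances with $n$ columns, of the form given in Lemma \ref{lem:ldp}, with the following property. Suppose that a possibly randomized algorithm uses at most $R$ block steps and solves each instance with probability at least $2/3$. Then
\[
R=\Omega\big(n^{1/4}/\sqrt{\log n}\big).
\]
If every number that it computes has degree at most $n^c$ as a rational function of the data, then $R=\Omega(\sqrt n/\log n)$.
\end{theorem}

The second case covers any pivoting strategy whose decisions come from comparing least squares solutions, dual vectors or squared cosines on subsets of the columns.

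The instances extract the binary digits of a parameter $\theta$ through $T$ levels of inequalities. All inequalities are relaxed by a common variable $\tau$, which provides a starting point. The quadratic objective keeps each level out of reach until $\tau$ is so small that the earlier digits are already accurate.

\begin{proof}
\emph{The instances.} For $\sigma\in\{\pm1\}^T$ let
\[
\theta=\sum_{i=1}^T2^{-i}\sigma_i,\qquad\delta_j=\theta-\sum_{i<j}2^{-i}\sigma_i .
\]
Then $\sigma_j\delta_j\ge2^{-T}$. When the $2^T$ values of $\theta$ are listed in increasing order, $\sigma_T$ alternates.

Let $Q$ be large and put $Q_j=Q^{6^j}$. The variables are $\tau$ and, for $j=1,\dots,T$, a vector $\by_j$ with entries $s_j$ and $p_{ij}$ for $i<j$. Write
\[
\tau_j=Q_j^3\tau,\qquad D_j=\theta-\sum_{i<j}2^{-i}s_i,\qquad E_j=\theta s_j-\sum_{i<j}2^{-i}p_{ij}.
\]
For every $j$, both signs $\nu=\pm1$ and all $i<j$, we impose
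\begin{align}
\nu s_j&\le1+2^{T+2}\tau_j,\label{eq:A}\\
\nu D_j&\le E_j+\tau_j,\label{eq:B}\\
\pm(p_{ij}-\nu s_j)&\le8Q_j^2(1-\nu s_i)+\tau_j.\label{eq:C}
\end{align}
These are $2T^2+2T=n-1$ linear inequalities. We call \eqref{eq:A} and \eqref{eq:B} \emph{correct} if $\nu=\sigma_j$, and \eqref{eq:C} \emph{correct} if $\nu=\sigma_i$. Let $\by^\star$ be the point with $s_j=\sigma_j$ and $p_{ij}=\sigma_i\sigma_j$. All correct inequalities are equalities at $(\tau,\by)=(0,\by^\star)$. Finally, put
\[
F(\tau,\by)=(\tau+1)^2+\sum_{j}\|\by_j\|^2/Q_j^4 .
\]

We claim that for $Q$ large enough, every $(\tau,\by)$ satisfying \eqref{eq:A}--\eqref{eq:C} and $F\le4$ has two properties:
\begin{enumerate}
\item[(i)] every inequality that holds with equality is correct;
\item[(ii)] if $F(\tau,\by)\le F(0,\by^\star)$, then $\by=\by^\star$.
\end{enumerate}
In the proof of the claim, $O(\cdot)$ and $o(\cdot)$ refer to $Q\to\infty$ with $T$ fixed, uniformly over all such points.

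\emph{An error bound.} The correct inequalities for $j=1$ give $|\theta|(1-\sigma_1s_1)\le\tau_1$ and $1-\sigma_1s_1\ge-2^{T+2}\tau_1$. Hence $\tau\ge0$. We show by induction that
\begin{equation}\label{eq:error}
\sigma_js_j\ge1-3\cdot2^T\tau_j,\qquad\|\by_j-\by^\star_j\|=O(\tau_j).
\end{equation}
For $i<j$ we have $Q_j^2|s_i-\sigma_i|=O(Q_j^2\tau_{j-1})=o(\tau_j)$. So the correct inequalities \eqref{eq:C} give $|p_{ij}-\sigma_is_j|\le(1+o(1))\tau_j$. It follows that $|E_j-\delta_js_j|\le(1+o(1))\tau_j$, and also $D_j=\delta_j+o(\tau_j)$. The correct inequality \eqref{eq:B} now yields $|\delta_j|(1-\sigma_js_j)\le3\tau_j$, which proves the first part of \eqref{eq:error}. Together with the correct inequality \eqref{eq:A} and the bound on $p_{ij}-\sigma_is_j$, it proves the second part.

\emph{Proof of the claim.} By \eqref{eq:error}, the incorrect inequality \eqref{eq:A} is strict. Suppose that one of \eqref{eq:B}, \eqref{eq:C} is an equality at level $j$. Since $F\le4$, the entries of each $\by_k$ are at most $2Q_k^2$ in absolute value. For $j\ge2$ the equality therefore forces $\tau_j=O(Q_j^2Q_{j-1}^2)$, so that
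\[
\tau_{j-1}=O(Q_{j-1}^5/Q_j)=o(1).
\]
By \eqref{eq:error}, we get $\sigma_is_i>1/2$ for all $i<j$, and $\sigma_jD_j>0$. For $j=1$ this holds because $D_1=\delta_1$. The incorrect inequality \eqref{eq:B} is then strict, since $-\sigma_jD_j<\sigma_jD_j\le E_j+\tau_j$. So are the incorrect inequalities \eqref{eq:C}, since
\begin{align*}
|p_{ij}+\sigma_is_j|&\le|p_{ij}-\sigma_is_j|+4Q_j^2\\
&\le8Q_j^2(1-\sigma_is_i)+\tau_j+4Q_j^2<8Q_j^2(1+\sigma_is_i)+\tau_j .
\end{align*}
This proves (i). By convexity and \eqref{eq:error},
\[
F(\tau,\by)-F(0,\by^\star)\ge2\tau-\sum_jO(\tau_j)/Q_j^4=(2-o(1))\tau .
\]
The hypothesis of (ii) thus gives $\tau=0$, and then $\by=\by^\star$ by \eqref{eq:error}. The claim is proved, and we fix $Q$.

\emph{Passing to NNLS.} Add a term $\varepsilon\zeta_k$ to the right-hand side of the $k$-th inequality, where $\zeta_k$ is a new variable and $0<\varepsilon<1/4$. Put
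\[
\bz=(\tau-1,\ \by_1/Q_1^2,\dots,\by_T/Q_T^2,\ \boldsymbol\zeta),\qquad\bh=(-2,0,\dots,0).
\]
Then $\|\bz-\bh\|^2=F+\|\boldsymbol\zeta\|^2$ and $\|\bh\|^2=4$. The inequalities take the form $\bu_k^T\bz\le\beta_k$, where $\bu_k$ and $\beta_k$ are affine in $\theta$. They are strict at $\bz=0$, so $\beta_k>0$. The new variables make the $\bu_k$ and $\bh$ linearly independent. Lemma \ref{lem:ldp} gives an instance with $m=O(n)$, whose data are rational functions of $\theta$ of degree $O(n)$.

For $\varepsilon$ small enough, every solution of this instance has $\sigma_Ts_T>1/2$. Otherwise there are counterexamples $\bz^\varepsilon$ along a sequence $\varepsilon\to0$. They are bounded by \eqref{eq:better}, so we may assume that they converge and have the same set $Z$ of tight inequalities. The limit satisfies \eqref{eq:A}--\eqref{eq:C}, with equality on $Z$, and has $F\le4$. By (i), all inequalities in $Z$ are correct.

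Hence the inequalities in $Z$ are also tight, for every $\varepsilon$, at the point $\bz^\star$ given by $\tau=0$, $\by=\by^\star$, $\boldsymbol\zeta=0$. By \eqref{eq:span}, $\bh-\bz^\varepsilon$ is orthogonal to $\bz^\star-\bz^\varepsilon$, so $\|\bz^\varepsilon-\bh\|\le\|\bz^\star-\bh\|$. By (ii), the limit has $\by=\by^\star$, a contradiction.

Fix an $\varepsilon$ that works for all $\sigma$. Let $x_-$ and $x_+$ be the entries of a solution that correspond to \eqref{eq:A} with $j=T$ and $\nu=-1,+1$. By \eqref{eq:feas}, $x_--x_+$ differs from $2s_T$ by at most $4\varepsilon<1$. Its sign is therefore $\sigma_T$.

\emph{Counting.} We conclude with a degree argument of the kind used in \cite{MP,Mul}. We may assume $R\le n$. Fix the random choices so that the algorithm succeeds for at least two thirds of the values of $\theta$, and append a step that finds the sign of $x_--x_+$. This sign changes at least $2^T/3-1$ times along the ordered list of values.

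After $k$ steps, split the list into maximal runs of consecutive values for which all signs found so far agree. On one run, each number computed in the next step is a fixed rational function of $\theta$. By induction its degree is $n^{O(k+1)}$, so its sign changes at most $n^{O(k+1)}$ times. That step therefore multiplies the number of runs by at most $n^{O(k+1)}$. At the end there are $n^{O(R^2)}$ runs, so $R^2\log n=\Omega(T)=\Omega(\sqrt n)$. Under the additional hypothesis all degrees are $n^{O(1)}$. There are then $n^{O(R)}$ runs, and $R\log n=\Omega(\sqrt n)$.
\end{proof}

\subsection{Moderate conditioning}

The instances above involve numbers that are doubly exponential in $\sqrt n$. One might still hope to replace the factor $\min\{\kappa,\sqrt n\}$ in Theorem \ref{thm:upper} by a power of $\log(n\kappa)$. We now give evidence against this, measuring parallel time by the depth of uniform Boolean circuits \cite{GHR}.

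\begin{theorem}\label{thm:boolean}
Given a Boolean circuit of size $G\ge2$ and its input bits, one can construct in depth $(\log G)^{O(1)}$ a number $\Theta$ and a rational instance of the form given in Lemma \ref{lem:ldp}, with the following properties.
\begin{enumerate}
\item The matrix has $n=2^{O(\log^2G)}$ columns and condition number at most $\sqrt n$. The instance has bit size $n^{O(1)}$.
\item If the circuit outputs $1$, every solution of the inner loop problem has $x_n\le\Theta$. If it outputs $0$, every solution has $x_n>\Theta$.
\end{enumerate}
\end{theorem}

In a gate-by-gate encoding, errors can double at every gate. To avoid this we encode each state of the computation by a low degree polynomial and look at it along lines. This idea comes from the no-signaling proofs of Kalai, Raz and Rothblum \cite{KRRo}, which were applied to linear programming in \cite{KRRe}. Those arguments concern probability distributions. Here the coefficients in \eqref{eq:span} may have any sign, and we use instead that few vectors can be tight.

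\begin{proof}
\emph{A register program.} We may assume that all gates are NAND gates. We simulate the circuit on $O(G)$ registers with values in a prime field $\F=\F_q$, all initially zero. Instruction $t$, for $t=1,\dots,T-1$, has the form
\[
X[c_t]\leftarrow X[c_t]+\psi_t(X[a_t]),\qquad c_t\ne a_t,\quad\psi_t:\F\to\F .
\]
An input bit is loaded by a constant $\psi_t$. A NAND gate takes three instructions: add both arguments to a fresh register, then add to another fresh register the indicator that their sum is not $2$. Thus $2\le T=O(G)$. Let $a_T$ be the output register.

Identify the registers with the points of $\{0,1\}^d\subset\F^d$, where $1\le d=O(\log G)$, adding unused registers if necessary. Put
\[
\beta=1024\,dT,\qquad\Theta=4\beta Tq^d,
\]
where $q$ is a prime with $32\beta T^2<q\le64\beta T^2$. Let $\chi_c$ be the multilinear polynomial that equals $1$ at $c$ and $0$ on the rest of $\{0,1\}^d$. The state after $t$ instructions is described by the multilinear polynomial
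\[
X_0=0,\qquad X_t=X_{t-1}+\psi_t(X_{t-1}(a_t))\,\chi_{c_t}.
\]

\emph{The vectors.} A \emph{group} is a pair $(t,v)$ with $1\le t\le T$ and $v\in\F^d$. For $t<T$ and a univariate polynomial $g$ over $\F$ of degree at most $d$, define
\[
g^+(\lambda)=g(\lambda)+\psi_t(g(0))\,\chi_{c_t}(a_t+\lambda v).
\]
Since $g^+(0)=g(0)$, the map $g\mapsto g^+$ is a bijection of the polynomials of degree at most $d$. The \emph{true} polynomial of a group is $g_{t,v}(\lambda)=X_{t-1}(a_t+\lambda v)$. For $t<T$ it satisfies $g_{t,v}^+(\lambda)=X_t(a_t+\lambda v)$.

The main coordinates are indexed by $(t,\lambda,p,y)$, where $0\le t<T$, $\lambda\in\F^*$, $p\in\F^d$ and $y\in\F$. For every group and every $g$ of degree at most $d$, let
\[
\bu_{t,v,g}=\sum_{\lambda\in\F^*}\be_{(t-1,\,\lambda,\,a_t+\lambda v,\,g(\lambda))}-\sum_{\lambda\in\F^*}\be_{(t,\,\lambda,\,a_t+\lambda v,\,g^+(\lambda))}+\be'_{t,v,g},
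\]
where $\be'_{t,v,g}$ is the unit vector of an extra coordinate used by no other vector. For $t=T$ we omit the second sum and keep only the polynomials with $g(0)=1$. Let
\[
\bh=\sum_{\lambda\in\F^*,\ p\in\F^d}\be_{(0,\lambda,p,0)},
\]
and apply Lemma \ref{lem:ldp} with all $\beta_i=\beta$.

We have $q^{2d+1}\le n\le Tq^{2d+1}+1$ and $m=O(n)$. The entries of $U$ can be computed independently from their indices, and rational matrix inversion has polylogarithmic depth \cite{BCP}. This gives the bounds on size and depth.

\emph{The condition number.} Put $\Gamma=q^{(d+1)/2}$, so that $\Gamma/\sqrt2\le\|\bh\|\le\Gamma$. Let $U_0$ be the matrix formed by the main coordinates of the vectors $\bu_{t,v,g}$. Its absolute column sums are at most $2q$ and its absolute row sums are at most $2q^d$. Hence $\|U_0\|\le2\Gamma$ and $\|U\|\le4\Gamma$. If $\|U(\boldsymbol\mu,\mu_n)\|=1$, the extra coordinates give $\|\boldsymbol\mu\|\le1$, and then $|\mu_n|\le(1+2\Gamma)/\|\bh\|\le3\sqrt2$. So the smallest singular value is at least $1/5$, and the condition number is at most $20\Gamma\le\sqrt n$.

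Now let $\bx$ be any solution of the inner loop problem, with $\bz$ as in Lemma \ref{lem:ldp}.

\emph{The circuit outputs $1$.} In this case all $N=Tq^d$ vectors with true polynomials are present. The sum of their main parts telescopes to $\bh$. By \eqref{eq:feas} and \eqref{eq:better},
\[
x_n=\bh^T\bz\le\beta N+\sqrt N\|\bz\|\le\beta N+\sqrt{2Nx_n}\le(\beta+1)N+x_n/2 .
\]
Hence $x_n\le4\beta N=\Theta$.

\emph{The circuit outputs $0$.} Suppose, for a contradiction, that $x_n\le\Theta$. Then $\|\bz\|^2\le8\beta Tq^d$. Let $W_{t,v}$ be the squared norm of $\bz$ on the coordinates used by the vectors of the group $(t,v)$. Each coordinate is used by at most two groups, so
\begin{equation}\label{eq:energy}
\sum_{t,v}W_{t,v}\le16\beta Tq^d .
\end{equation}
Call $\lambda\in\F^*$ \emph{bad} for $(t,v)$ if some tight vector $\bu_{t,v,g}$ with $g\ne g_{t,v}$ has $g(\lambda)=g_{t,v}(\lambda)$ or, when $t<T$, has $g^+(\lambda)=g^+_{t,v}(\lambda)$. We claim that
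\begin{equation}\label{eq:bad}
\text{the fraction of bad $\lambda$ is at most }16\,dW_{t,v}/\beta^2 .
\end{equation}
This is trivial if $W_{t,v}>\beta^2/(4d)$. Otherwise we argue as in the Johnson bound of coding theory. The vectors of one group have squared norms at most $2q$. Their pairwise inner products are at most $2d$, because distinct polynomials agree in at most $d$ points and $g\mapsto g^+$ is injective. If $k\ge1$ of them are tight, the Cauchy-Schwarz inequality applied to their sum gives
\[
k^2\beta^2\le W_{t,v}(2qk+2dk^2)\le2qkW_{t,v}+k^2\beta^2/2 .
\]
So $k\le4qW_{t,v}/\beta^2$. Each tight vector makes at most $2d$ values of $\lambda$ bad, and \eqref{eq:bad} follows.

Choose $(\lambda,p)$ uniformly in $\F^*\times\F^d$ and put $v_t=(p-a_t)/\lambda$. For each $t$, the pair $(\lambda,v_t)$ is uniform. By \eqref{eq:energy} and \eqref{eq:bad}, the probability that $\lambda$ is bad for some $(t,v_t)$ is at most $256\,dT/\beta=1/4$. Let $\xi_t$ be the entry of $\bz$ at the coordinate $(t,\lambda,p,X_t(p))$. By the Cauchy-Schwarz and Markov inequalities,
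\[
\Pr\Big[\sum_{t=0}^{T-1}|\xi_t|\ge1\Big]\le\frac{T\|\bz\|^2}{(q-1)q^d}\le\frac{8\beta T^2}{q-1}\le\frac14 .
\]
Fix $(\lambda,p)$ for which neither event occurs.

By \eqref{eq:span}, $\bh-\bz$ is a linear combination of tight vectors. Let $\mu_t$ be the coefficient of the vector of the group $(t,v_t)$ with the true polynomial, taken to be zero if that vector is absent or not tight. Since the circuit outputs $0$, this vector is absent for $t=T$, so $\mu_T=0$.

The coordinate $(t,\lambda,p,X_t(p))$ can be used only by the group $(t+1,v_{t+1})$ and, if $t\ge1$, by $(t,v_t)$. As $\lambda$ is bad for neither, only vectors with true polynomials contribute to the combination at this coordinate. Therefore
\[
1-\xi_0=\mu_1,\qquad-\xi_t=\mu_{t+1}-\mu_t\quad(1\le t<T).
\]
Adding these equations gives $\sum_t\xi_t=1$, which contradicts $\sum_t|\xi_t|<1$.
\end{proof}

\begin{corollary}\label{cor:P}
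Fix $\gamma>0$. Suppose that uniform Boolean circuits of polynomial size and polylogarithmic depth solve the inner loop problem for all rational instances with condition number at most $\min\{\sqrt n,\,2^{(\log n)^\gamma}\}$. Then every problem in P can be solved in polylogarithmic space.
\end{corollary}
\begin{proof}
In the construction above, append further vectors $\bu_i$ that are unit vectors on new coordinates. This affects neither the bound $20\Gamma$ nor the analysis of $x_n$. We can thus achieve $20\Gamma\le2^{(\log n)^\gamma}$ while $\log n=(\log G)^{O(1)}$. The assumed circuits then decide the circuit value problem in polylogarithmic depth, hence in polylogarithmic space \cite{Bor}. This problem is complete for P under logarithmic space reductions \cite{GHR}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have studied how far block pivoting can be carried from the outer loop of the Lawson-Hanson algorithm to its inner loop. For a passive matrix with a polylogarithmic condition number, polylogarithmically many block steps suffice, whatever the right-hand side. For a polynomial condition number, $O(\sqrt n\log^2n)$ steps suffice. The sign change of \cite{DDM}, on the other hand, has no general counterpart. A polynomial number of block steps is necessary when the conditioning is unrestricted. Polylogarithmic Boolean depth is already impossible for condition numbers $2^{(\log n)^\gamma}$, unless P is contained in polylogarithmic space.

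The upper and lower bounds do not match. We do not know whether $n^{1-\Omega(1)}$ block steps suffice without a bound on the conditioning, nor whether the reduction in Theorem \ref{thm:boolean} can be made of polynomial size. The lower bounds concern the worst case and are compatible with the speedups measured in \cite{DDM}. Algorithm \ref{alg:block} has been analyzed in exact arithmetic only, and its behavior in floating point remains to be tested.

\end{document}
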